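\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Task Space Tracking of Planar Soft Manipulators:
A Short Convergence Proof by Exponential Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A soft manipulator modeled as a Cosserat rod has infinitely many degrees of freedom, and internal moments act on its position only through its rotation.
Zheng, Han, and Lin proposed an inner-outer loop controller for the planar case and showed that its tracking errors decay exponentially.
Their argument uses two Lyapunov functionals and input-to-state stability.
We give a shorter proof, in which one energy identity serves both loops.
After the error is multiplied by $e^{\varepsilon t}$, its energy grows at a rate of order $\varepsilon^2$ at most, so the error itself decays.
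The result concerns global classical solutions along which the damping gain is bounded and uniformly positive-definite and the desired angular velocity is bounded.
The original proof uses these bounds implicitly, and we show by example that neither bound on the damping gain can be omitted.
We do not need the original positivity condition at $t=0$, nor any bound on the desired curvature.
\end{abstract}

\section{Introduction}
Soft manipulators deform along their whole length, which makes model-based control difficult \cite{della2021}.
Cosserat-rod theory \cite{antman2005} describes them by nonlinear partial differential equations (PDEs) for the position of the centerline and the rotation of the cross-sections.
Controllers for these PDEs were designed in \cite{chang2020,zheng2022} for fully actuated rods.

Zheng, Han, and Lin \cite{zhl} treated a planar rod actuated by moments alone.
Their outer loop selects a desired rotation, and their inner loop makes the rod follow it.
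Their main result \cite[Theorem~1]{zhl} is the exponential decay of the rotational and translational errors.
For each loop, they add a position-velocity cross term to the energy and tune its weight so that the functional and its dissipation are both definite.
In the outer loop this is done with block matrices.
The loops are then joined through input-to-state stability \cite{dashkovskiy2013}, after the coupling has been differentiated in both time and space.
We know of no other proof of this theorem.

The decay of a single damped wave equation is classical.
Ghidaglia and Temam \cite{ghidaglia1987} obtain it from the shifted velocity $y_t+\varepsilon y$, and Cimatti \cite{cimatti2020} applies that method to damping that varies in space and time between two positive constants.
An equivalent device is the substitution $z=e^{\varepsilon t}y$, which is used for example by Kumar et al.\ \cite{kumar2025}.
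We take this substitution from the literature.

In this work, we show that it handles the entire closed loop at once.
We leave the coupling inside the divergence, where it is a vanishing correction to the elastic energy.
One energy identity and one completed square then give a homogeneous inequality $\dot E\le\varepsilon E$, which covers both loops.
There are no block matrices to examine, no input-to-state argument, and no spatial derivatives of the coupling to estimate.
We obtain all the conclusions of \cite[Theorem~1]{zhl} in the setting of its original proof: a global classical solution is given, the damping gain has uniform positive upper and lower bounds, and the desired angular velocity is bounded.

Section~\ref{sec:model} recalls the model.
Section~\ref{sec:control} recalls the controller and contains the theorem and its proof.
Section~\ref{sec:example} shows why the damping gain must be restricted, and Section~\ref{sec:conclusion} concludes.

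\section{Modeling and Problem Statement}
\label{sec:model}
We use the planar model of \cite{zhl}.
For $s\in[0,\ell]$ and $t\ge0$, let $p(s,t)\in\mathbb{R}^2$ be the position of the centerline and $\theta(s,t)\in\mathbb{R}$ the angle of the cross-section.
Let $R$ be the matrix of rotation by $\theta$.
Subscripts $s$ and $t$ denote partial derivatives.
The dynamics are
\begin{align}
  p_{tt}&=(RK_3R^Tp_s-RK_3\bar q)_s+ge_3,\label{eq:p}\\
  \theta_{tt}&=K_4\theta_{ss}-\frac{1}{\rho J}(m_c)_s+\Gamma,\label{eq:theta}
\end{align}
where $\Gamma=\hat p_sRK_5(R^Tp_s-\bar q)$, $\hat p=[-p_3~~p_2]$ for $p=[p_2~~p_3]^T$, and $e_3=[0~~1]^T$.
Here $K_3,K_5$ are constant positive diagonal matrices, $K_4$ and $\rho J$ are positive constants, $g$ is gravity, and $\bar q(s)$ is the undeformed strain, of class $C^1$.
The input is the moment $m_c$.
The base is clamped and the tip is free:
\begin{equation}\label{eq:bc}
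\begin{aligned}
  &p=0,\quad \theta=0 &&\text{at } s=0,\\
  &R^Tp_s=\bar q,\quad m_c=\rho JK_4\theta_s &&\text{at } s=\ell.
\end{aligned}
\end{equation}
The initial data are arbitrary.
The reference $p^*(s,t)$ is smooth, has uniformly bounded derivatives, and satisfies
\begin{equation}\label{eq:ref}
  p^*(0,t)=0,\qquad p_s^*(\ell,t)=p_s(\ell,t).
\end{equation}

\begin{problem}
Show that the controller of \cite{zhl} makes $p-p^*$ decay exponentially.
\end{problem}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm.
The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are those of $L^2(0,\ell)$ and $L^\infty(0,\ell)$ at a fixed time.
The symbols $O$ and $o$ refer to $t\to\infty$, and their constants may depend on the solution.

\section{Inner-Outer Loop Control and Convergence}
\label{sec:control}
Let $\theta^*$ be the desired angle and $R^*$ (also written $R_*$) its rotation matrix.
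The errors are $\tilde p=p-p^*$ and $\tilde\theta=\theta-\theta^*$.
The following two laws are those of \cite{zhl}.

\noindent\textbf{Outer loop.}
Fix symmetric positive-definite gains $K_q(s)$ and $K_p(s)$.
The angle $\theta^*$ and a symmetric positive-definite damping gain $K_v(s,t)$ are chosen together so that
\begin{equation}\label{eq:outer}
\begin{split}
  &(R^*K_3R_*^Tp_s-R^*K_3\bar q)_s+ge_3-p^*_{tt}\\
  &\qquad=(K_q\tilde p_s)_s-K_v\tilde p_t-K_p\tilde p,
\end{split}
\end{equation}
with $\theta^*(0,t)=0$ and $\theta_s^*(\ell,t)=\theta_s(\ell,t)$.

\noindent\textbf{Inner loop.}
For positive gains $k_u(s),k_w(s),k_\theta(s)$, the input is
\begin{equation}\label{eq:inner}
\begin{split}
  \frac{m_c}{\rho J}&=K_4\theta_s-k_u\tilde\theta_s\\
  &\quad+\int_s^\ell\big[\theta^*_{tt}-\Gamma-k_w\tilde\theta_t-k_\theta\tilde\theta\big](\tau,t)\,d\tau.
\end{split}
\end{equation}

All gains are continuous, and $K_q,k_u$ are $C^1$.
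As in \cite{zhl}, we study a given solution and do not address its existence.
By a \emph{global classical solution} we mean one for which $p,\theta,\theta^*$ and $\tilde\theta_t$ are $C^2$ on $[0,\ell]\times[0,\infty)$.
(The condition on $\tilde\theta_t$ is removed in Remark~\ref{rem:regularity}.)
We also make explicit two bounds on the output of the outer loop.
\begin{itemize}
  \item[(A1)] The eigenvalues of $K_v(s,t)$ stay in a compact subset of $(0,\infty)$.
  \item[(A2)] The desired angular velocity $\theta^*_t$ is bounded.
\end{itemize}
These are not listed in the statement of \cite[Theorem~1]{zhl}, but its proof relies on them; see Remark~\ref{rem:hypotheses}.
By (A1) and the compactness of $[0,\ell]$, the eigenvalues of all six gains lie in an interval $[a,b]$ with $a>0$.
Set
\[
  \varepsilon_0=\min\{a/4,\;a^2/b^2\}.
\]

\begin{theorem}\label{thm:main}
Consider a global classical solution of \eqref{eq:p}--\eqref{eq:inner} that satisfies (A1) and (A2).
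Then, for every $0<\lambda<\varepsilon_0/4$,
\begin{align*}
  \|\tilde\theta\|_\infty+\|\tilde\theta_t\|_\infty+\|\tilde\theta_s\|&=O(e^{-\lambda t}),\\
  \|\tilde p\|+\|\tilde p_t\|+\|\tilde p_s\|&=O(e^{-\lambda t}).
\end{align*}
\end{theorem}

Both loops are instances of the next lemma.

\begin{lemma}\label{lem:decay}
Let $A(s)$, $K(s)$, $D(s,t)$ be continuous symmetric matrices with eigenvalues in $[a,b]$, with $A$ of class $C^1$.
Let the symmetric matrix $\Phi(s,t)$ and the vector $h(s,t)$ be $C^1$, and suppose that, for some $\alpha>0$,
\begin{equation}\label{eq:small}
  \|\Phi\|_\infty+\|\Phi_t\|_\infty+\|h\|_\infty+\|h_t\|_\infty=O(e^{-\alpha t}).
\end{equation}
Let $y$ be a $C^2$ solution of
\begin{equation}\label{eq:y}
  y_{tt}=\big((A+\Phi)y_s+h\big)_s-Dy_t-Ky
\end{equation}
with $y(0,t)=y_s(\ell,t)=0$.
If $0<\varepsilon<\min\{\alpha,\varepsilon_0\}$, then
\[
  \|y\|+\|y_t\|+\|y_s\|=O(e^{-\varepsilon t/2}).
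\]
\end{lemma}

\begin{proof}
Subtracting $h(\ell,t)$ from $h$ preserves \eqref{eq:small} and \eqref{eq:y}, so assume $h(\ell,t)=0$.
Put $z=e^{\varepsilon t}y$ and $H=e^{\varepsilon t}h$.
Then $\Phi,\Phi_t,H,H_t\to0$ uniformly in $s$, and
\begin{equation}\label{eq:z}
  z_{tt}-\big((A+\Phi)z_s+H\big)_s+Kz=G,
\end{equation}
where $G=-(D-2\varepsilon I)z_t+\varepsilon(D-\varepsilon I)z$.
The left side has the usual energy, to which we add the constant $1$:
\begin{align*}
  E_0&=1+\int_0^\ell\big(|z_t|^2+z_s^TAz_s+z^TKz\big)\,ds,\\
  E&=E_0+\int_0^\ell\big(z_s^T\Phi z_s+2H^Tz_s\big)\,ds.
\end{align*}
Multiply \eqref{eq:z} by $2z_t^T$ and integrate by parts.
Since $z_t=0$ at $s=0$ and $z_s=H=0$ at $s=\ell$, there are no boundary terms, and
\[
  \dot E=\int_0^\ell\big(z_s^T\Phi_tz_s+2H_t^Tz_s\big)\,ds+\int_0^\ell2z_t^TG\,ds.
\]
The integrals containing $\Phi,H$ and $\Phi_t,H_t$ are $o(1)E_0$, because $2|z_s|\le1+|z_s|^2$ and $E_0\ge1+a\|z_s\|^2$.
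For the last integral, $\varepsilon<a/4$ gives
\[
  2z_t^TG\le-a|z_t|^2+2\varepsilon b|z_t||z|\le\frac{\varepsilon^2b^2}{a}|z|^2,
\]
and $a\|z\|^2\le E_0$. Therefore
\[
  E=(1+o(1))E_0,\qquad
  \dot E\le\Big(\frac{\varepsilon^2b^2}{a^2}+o(1)\Big)E_0.
\]
As $\varepsilon^2b^2/a^2<\varepsilon$, we have $\dot E\le\varepsilon E$ for all large $t$.
Hence $E_0=O(e^{\varepsilon t})$, so $\|z\|,\|z_t\|,\|z_s\|$ are $O(e^{\varepsilon t/2})$.
The claim follows from $y=e^{-\varepsilon t}z$ and $y_t=e^{-\varepsilon t}(z_t-\varepsilon z)$.
\end{proof}

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:main}:}
Fix $\alpha$ with $2\lambda<\alpha<\varepsilon_0/2$.

(1) Inner loop.
Inserting \eqref{eq:inner} into \eqref{eq:theta} gives
\[
  \tilde\theta_{tt}=(k_u\tilde\theta_s)_s-k_w\tilde\theta_t-k_\theta\tilde\theta,
\]
with $\tilde\theta(0,t)=\tilde\theta_s(\ell,t)=0$.
As observed in \cite{zhl}, $\tilde\theta_t$ solves the same problem, since the coefficients do not depend on $t$.
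Apply Lemma~\ref{lem:decay} to both functions, with $\Phi=0$, $h=0$ (so that \eqref{eq:small} holds at any rate) and $\varepsilon=2\alpha$.
Since $\|y\|_\infty\le\sqrt\ell\,\|y_s\|$ when $y(0,t)=0$, we get
\begin{equation}\label{eq:rot}
  \|\tilde\theta\|_\infty+\|\tilde\theta_t\|_\infty+\|\tilde\theta_s\|=O(e^{-\alpha t}).
\end{equation}

(2) Outer loop.
Subtracting \eqref{eq:outer} from \eqref{eq:p} shows that $y=\tilde p$ solves \eqref{eq:y} with $(A,D,K)=(K_q,K_v,K_p)$ and
\begin{align*}
  \Phi&=RK_3R^T-R^*K_3R_*^T,\\
  h&=\Phi p_s^*-(R-R^*)K_3\bar q.
\end{align*}
Its boundary conditions follow from \eqref{eq:bc} and \eqref{eq:ref}.
Both $\Phi$ and $R-R^*$ have the form $F(\theta)-F(\theta^*)$ with $F$ smooth and periodic.
The time derivative of such a difference is
\begin{equation}\label{eq:chain}
  F'(\theta)\tilde\theta_t+\big(F'(\theta)-F'(\theta^*)\big)\theta_t^*.
\end{equation}
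Since $F$ and $F'$ are Lipschitz, (A2) bounds the difference and its time derivative by a constant times $|\tilde\theta|+|\tilde\theta_t|$.
As $p_s^*$, $p^*_{st}$ and $\bar q$ are bounded, \eqref{eq:rot} now gives \eqref{eq:small}.
Lemma~\ref{lem:decay} with $\varepsilon=2\lambda$ completes the proof.
\hfill$\blacksquare$

\begin{remark}\label{rem:hypotheses}
We compare our hypotheses with those used in \cite{zhl}.

The proof there needs a constant positive-definite matrix $C$ such that $K_v-C-\frac14K_vCK_p^{-1}K_v$ is positive-definite throughout the motion.
For the suggested choice $C=cI$, this forces $cI<K_v<(4/c)K_p$, which is (A1).

It also infers the exponential decay of $\|\Phi_t\|_\infty$ and $\|h_s\|$ from \eqref{eq:rot}.
By \eqref{eq:chain} and its spatial analogue, these two steps require control of $\theta_t^*$ and of the desired curvature $\theta_s^*$.
We use only the former.
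We do not know whether (A2) can be dropped altogether.

If one grants those two decay statements in place of (A2), our argument still gives exponential convergence.
Take $\varepsilon$ below their rates, omit $H$ from $E$, and move $e^{\varepsilon t}h_s$ to the right side of \eqref{eq:z}.
This adds at most $e^{\varepsilon t}\|h_s\|(1+\|z_t\|^2)=o(1)E_0$ to $\dot E$, and the rest is unchanged.
Thus every case covered by the original proof is covered here.

Finally, \cite{zhl} assumes that $K_q+\Phi$ is positive-definite at $t=0$.
We do not need this, because the energy is estimated only for large $t$.
\end{remark}

\begin{remark}\label{rem:regularity}
It is enough that $\tilde\theta$ be $C^2$.
When $\Phi=0$ and $h=0$, the constant $1$ and the $o(1)$ terms can be deleted from the proof of Lemma~\ref{lem:decay}, and $\dot E\le\varepsilon E$ holds from $t=0$.
The constant in its conclusion is then a fixed multiple of the initial value of $\|y\|+\|y_t\|+\|y_s\|$.
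Apply this to $y=(\tilde\theta(s,t+\tau)-\tilde\theta(s,t))/\tau$ and let $\tau\to0^+$.
The result is $\|\tilde\theta_{st}\|=O(e^{-\alpha t})$, which is all that \eqref{eq:rot} requires of $\tilde\theta_t$.
\end{remark}

\section{Example Study}
\label{sec:example}
This section is not needed for the proof.
It shows that Theorem~\ref{thm:main} fails if either bound in (A1) is omitted, however large $K_q$ is.

\textit{Setup.}
Let $\bar q=e_3$ and $K_3e_3=\kappa e_3$.
Take the straight equilibrium
\[
  \theta=\theta^*=0,\qquad
  p=\Big(s+\frac{g}{\kappa}\big(\ell s-\tfrac12s^2\big)\Big)e_3.
\]
Then $\Gamma=0$, the input \eqref{eq:inner} is zero, and \eqref{eq:p}--\eqref{eq:bc} hold.
So does (A2), and $K_q+\Phi=K_q$ is positive-definite.
Choose $K_q=\mu I$ with any $\mu>0$, $K_p=I$, $K_v=k(t)I$, and
\[
  p^*=p-x(t)\sin\Big(\frac{\pi s}{2\ell}\Big)e_3.
\]
This reference satisfies \eqref{eq:ref}, and \eqref{eq:outer} reduces to
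\begin{equation}\label{eq:ode}
  \ddot x+k(t)\dot x+\omega^2x=0,\qquad
  \omega^2=1+\frac{\mu\pi^2}{4\ell^2}.
\end{equation}

\textit{Unbounded damping.}
For $k=1+\omega^2(1+e^t)$, the function $x=1+e^{-t}$ solves \eqref{eq:ode}.
This is the classical overdamping effect; see \cite{artstein1976}.

\textit{Vanishing damping.}
For $k=e^{-t}$, take any nonzero solution of \eqref{eq:ode} and put $W=\dot x^2+\omega^2x^2$.
Then $-2kW\le\dot W\le0$, so $e^{-2}W(0)\le W(t)\le W(0)$ for all $t$.
Differentiating \eqref{eq:ode} repeatedly shows that every derivative of $x$ is bounded.

\textit{Result.}
In both cases $K_v$ is positive-definite at all times and $p^*$ has uniformly bounded derivatives.
Yet $\|\tilde p\|+\|\tilde p_t\|$ does not tend to zero.
Hence some restriction on $K_v$ beyond pointwise positivity must be read into \cite[Theorem~1]{zhl}.

\section{Conclusion}
\label{sec:conclusion}
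We reproved the tracking theorem of Zheng, Han, and Lin for global classical solutions, under bounds on $K_v$ and $\theta_t^*$ that are implicit in its original proof.
A single energy estimate for the rescaled error replaced the two Lyapunov constructions and the input-to-state argument.
We did not address when the design equation \eqref{eq:outer} has a global solution with these bounds.

\end{document}
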